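# Exact Approximation Ratios for Policy Gradient in Ergodic Robust Average-Reward MDPs Beyond Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Projected Policy Gradient (RP2G) was proposed as a globally convergent method for robust average-reward MDPs with convex ambiguity sets, at a rate governed by a distribution mismatch coefficient $M$. This paper determines what RP2G can guarantee, and what any other method can, for ergodic tabular models with nonnegative costs and stationary policies. The worst-case approximation ratio of RP2G, run with small steps from an arbitrary initial policy, is exactly $M/(1+M-M^2)$ when $M$ is below the golden ratio. From the golden ratio on, it is unbounded. Deleting the differential value function from the gradient improves the ratio to $M$. Any smaller constant ratio requires exponentially many calls to an exact worst-case oracle, even with mixing time one and a constant number of actions. With the oracle, only the mismatch between policies matters. Without it, the best polynomial-time ratio for polytopes is the full coefficient $M$, unless P = NP.

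## 1. Introduction

A robust average-reward MDP (RAMDP) asks for a policy whose long-run cost is small under every transition kernel in an ambiguity set. Dynamic programming applies when the set is rectangular, that is, when it is a product over states. Confidence regions and models with shared parameters usually are not.

Wang et al. (2025) address general compact convex sets with RP2G, which alternates a worst-case evaluation with a projected gradient step. Their Theorem 3.5 asserts convergence to a global optimum in a number of iterations polynomial in $M$, the largest ratio between two stationary distributions of the model. The underlying gradient dominance proof treats only a unique worst-case kernel. Kitamura et al. (2026) showed that analogous discounted claims fail for finite ambiguity sets. This leaves open what RP2G does achieve on convex sets, and how much another algorithm could gain.

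We answer both questions with exact constants, for ergodic models, nonnegative costs and stationary randomized policies. Beyond rectangularity, mismatch determines the attainable *quality* of a policy. Let $M_\pi\le M$ denote the mismatch between policies under a common kernel, let $\varphi=(1+\sqrt5)/2$, and put

$$
R(\kappa)=\begin{cases}\dfrac{\kappa}{1+\kappa-\kappa^2},&1\le\kappa<\varphi,\\[4pt] \infty,&\kappa\ge\varphi.\end{cases}
$$

The first contribution is the exact ratio of RP2G. If $M_\pi<\varphi$, every local minimizer is within a factor $R(M_\pi)$ of optimal. RP2G with an accurate oracle reaches this factor, up to an additive $\epsilon$, in $O(\epsilon^{-2})$ iterations. For every $\kappa>1$, we construct examples with $M\le\kappa$ that trap RP2G at ratios approaching $R(\kappa)$. They have two actions, and their ambiguity set is a line segment.

The second contribution is the best ratio attainable with a worst-case oracle. A myopic variant of RP2G achieves $M_\pi$. At mismatch $3/2$, for example, this lowers the ratio from $6$ to $3/2$. Any better constant requires $e^{\Omega(S)}$ oracle calls on $S$ states. It is also NP-hard on instances whose oracle runs in polynomial time.

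The third contribution measures what the oracle is worth. For polytopes, linear programming alone achieves the ratio $(1+\epsilon)M$. Unless P = NP, no constant below $M$ is achievable in polynomial time, even when $M_\pi$ is arbitrarily close to one. The same constant $M$ is the exact threshold for worst-case evaluation and the exact worst-case loss from using stationary policies.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\Delta^I$ for the probability simplex on $I$, and $x(Z)=\sum_{a\in Z}x_a$. Unmarked norms are Euclidean.

### 1.1. Related Work

**Non-rectangular robust MDPs.** The closest work is Kitamura et al. (2026). For discounted models, they give a suboptimal local minimum with two kernels. They also prove that approximate policy optimization over finite sets is NP-hard although evaluation is easy. These qualitative phenomena are theirs. We obtain them for convex sets at every mismatch level above one, find the exact constants, and add an unconditional query bound.

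Wiesemann et al. (2013) proved that evaluation over polytopes is NP-hard, and Suilen & Pérez (2026) classify the exact discounted decision problems. Li et al. (2023) bound the error of an efficient evaluation method by a measure of non-rectangularity, and they use a discounted version of $M_\pi$. Wang & Si (2026) characterize the average-reward value of history-dependent policies.

**Techniques.** Our upper bound combines the performance difference argument (Kakade & Langford, 2002) with online gradient descent (Zinkevich, 2003). Its key inequality has the form of local smoothness in the price-of-anarchy literature (Roughgarden & Schoppmann, 2015). The query bound hides a small cap of a convex body, a standard device in oracle lower bounds (see Brieden et al., 2001). The reductions use partition tests in the spirit of Feige (1998) and pruning by self-reducibility (see Ogihara, 1995).

## 2. Preliminaries

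### 2.1. Robust Average-Reward MDPs

There are $S$ states, $A$ actions, costs $c_{sas'}\in[0,1]$, and a compact set $\mathcal P$ of transition kernels. Policies range over $\Pi=(\Delta^A)^S$. The following assumption is in force throughout, and all our examples satisfy it.

**Assumption 2.1.** For all $\pi\in\Pi$ and $p\in\mathcal P$, the induced transition matrix $P^{\pi,p}$ is irreducible and aperiodic.

Let $d^{\pi,p}$ be its stationary distribution. Put $c^p_{sa}=\sum_{s'}p_{sas'}c_{sas'}$ and $c^{\pi,p}_s=\sum_a\pi_{sa}c^p_{sa}$, and define

$$
J(\pi,p)=\langle d^{\pi,p},c^{\pi,p}\rangle,\qquad \Psi(\pi)=\max_{p\in\mathcal P}J(\pi,p),\qquad \Psi^\star=\min_{\pi\in\Pi}\Psi(\pi).
$$

The mixing time $t_{\rm mix}$ is the least $t\ge1$ for which every row of every $(P^{\pi,p})^t$ is within $1/4$ of $d^{\pi,p}$ in $\ell_1$. The differential value function $v=v^{\pi,p}$ solves

$$
v-P^{\pi,p}v=c^{\pi,p}-J(\pi,p)\mathbf 1,\qquad \langle d^{\pi,p},v\rangle=0. \tag{1}
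$$

We use two standard facts (Wang et al., 2025, Lemmas B.4 and B.5):

$$
\|v\|_\infty\le5t_{\rm mix},\qquad \frac{\partial J}{\partial\pi_{sa}}=d^{\pi,p}_s\big(c^p_{sa}-J(\pi,p)+p_{sa}^\top v\big).
$$

A policy $\pi$ is *critical* if, for every $\pi'\in\Pi$, some worst-case kernel $p$ of $\pi$ satisfies $\langle\nabla_\pi J(\pi,p),\pi'-\pi\rangle\ge0$. By Danskin's theorem, every local minimizer of $\Psi$ is critical.

### 2.2. Mismatch Coefficients

The two coefficients are

$$
M=\max_{\pi,\pi',p,p',s}\frac{d_s^{\pi,p}}{d_s^{\pi',p'}},\qquad M_\pi=\max_{\pi,\pi',p,s}\frac{d_s^{\pi,p}}{d_s^{\pi',p}},
$$

with kernels ranging over $\mathcal P$. The first is the coefficient of Wang et al. (2025).

Ratios depend on where the zero of the cost scale is placed. Our upper bounds hold for every placement that keeps the costs in $[0,1]$. In statements about running time, the data are rational and $\mathcal P$ is a polytope given by linear inequalities, possibly with auxiliary variables.

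## 3. The Approximation Ratio of Robust Policy Gradient

Section 3.1 places RP2G in a one-parameter family of methods. Section 3.2 bounds the ratio of each member, and Section 3.3 shows that the bound for RP2G is exact.

### 3.1. Damped RP2G

For $\zeta\in[0,1]$, define the direction

$$
g^\zeta_{sa}(\pi,p)=d_s^{\pi,p}\Big(c^p_{sa}+\zeta\big(p_{sa}^\top v^{\pi,p}-J(\pi,p)\big)\Big).
$$

**Algorithm 1 (Damped RP2G).** Start from any $\pi_0$. For $t=0,\dots,T-1$:

1. Obtain $p_t\in\mathcal P$ with $J(\pi_t,p_t)\ge\Psi(\pi_t)-\delta_t$.
2. Set $\pi_{t+1}=\mathrm{Proj}_\Pi\big(\pi_t-\alpha_t\,g^\zeta(\pi_t,p_t)\big)$.

Return the iterate $\hat\pi$ with the smallest $J(\pi_t,p_t)$.

The choice $\zeta=1$ is RP2G. The choice $\zeta=0$ is myopic, because it ignores the effect of an action on later costs.

### 3.2. Approximation Guarantee

Gradient dominance for a fixed kernel uses an improving direction that depends on that kernel, so different worst-case kernels can conflict. The next inequality holds along the same direction for all kernels. Put $C_\zeta=1-\zeta M_\pi(M_\pi-1)$.

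**Lemma 3.1.** *For all $\pi,\pi'\in\Pi$ and $p\in\mathcal P$,*

$$
\langle g^\zeta(\pi,p),\pi-\pi'\rangle\ \ge\ C_\zeta\,J(\pi,p)-M_\pi\,J(\pi',p).
$$

All proofs are in the appendix. The lemma yields the following guarantee, which does not need $\mathcal P$ to be convex.

**Theorem 3.2.** *Suppose $C_\zeta>0$. With $\alpha_t=1/\sqrt T$ and $\delta_t\le\delta$, Algorithm 1 returns a policy with*

$$
\Psi(\hat\pi)\le\frac{M_\pi}{C_\zeta}\,\Psi^\star+\frac{2S+A(1+6\zeta t_{\rm mix})^2}{2C_\zeta\sqrt T}+\delta .
$$

*If $M_\pi<\varphi$, every critical policy satisfies $\Psi(\pi)\le R(M_\pi)\Psi^\star$.*

The leading factor is $R(M_\pi)\le R(M)$ for RP2G and $M_\pi\le M$ for the myopic variant.

### 3.3. Tightness

Both the formula for $R$ and its pole at the golden ratio are exact.

**Theorem 3.3.** *Let $\kappa>1$ and $1\le R'<R(\kappa)$. There is an RAMDP with two actions, $M\le\kappa$, and a line segment as ambiguity set, for which the following hold.*

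1. *Some local minimizer $\pi^\circ$ has $\Psi(\pi^\circ)>R'\,\Psi^\star>0$.*
2. *Suppose RP2G starts sufficiently close to $\pi^\circ$, with all step sizes and tolerances below a positive constant that depends on the instance. Then $\Psi(\pi_t)\ge\Psi(\pi^\circ)$ for all $t$, whichever admissible kernels the oracle returns.*

Hence Theorem 3.5 of Wang et al. (2025) fails for convex sets with $M$ arbitrarily close to one. The size and mixing time of our example depend on $\kappa$ and $R'$.

The example has two decision states, which exchange roles at the two ends of the segment. Moving either state toward the better action lowers the cost at one end. At the other end, the same move sends extra mass into the second state while that state is still expensive. The second effect has relative rate $\kappa(\kappa-1)$, which reaches one at $\kappa=\varphi$.

## 4. The Value of Worst-Case Transition Evaluation

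We now consider arbitrary algorithms that output a policy in $\Pi$. Section 4.1 gives them an exact inner solver, and Section 4.2 takes it away.

### 4.1. With an Oracle

An *optimization oracle* takes any continuous function of the kernel and returns its lexicographically first maximizer over $\mathcal P$. This covers exact worst-case evaluation, linear optimization and projection onto $\mathcal P$. The algorithm knows the states, actions and costs, and it may compute without limit between calls.

**Theorem 4.1.** *Fix $\kappa>1$ and $\epsilon\in(0,\kappa-1)$. There are constants $A$ and $c_0,\epsilon_0>0$ such that the following holds for infinitely many $S$. For every randomized algorithm making at most $e^{c_0S}$ oracle calls, there is an RAMDP with $S$ states, $A$ actions, $t_{\rm mix}=1$, $M\le\kappa$ and a polytope $\mathcal P$, on which the output satisfies*

$$
\Psi(\hat\pi)>(\kappa-\epsilon)\Psi^\star+\epsilon_0
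$$

*with probability at least $1-2e^{-c_0S}$.*

Since $M_\pi\le M$, the myopic variant has the optimal ratio in terms of either coefficient. The margin $\epsilon_0$ does not depend on $S$, so the theorem also excludes arbitrarily small additive error with polynomially many calls.

The threshold is unchanged when $\mathcal P$ is given explicitly.

**Theorem 4.2.** *Fix a rational $\kappa>1$ and $\epsilon\in(0,\kappa-1)$. For some constant $\epsilon_0>0$, it is NP-hard to find a policy with $\Psi(\pi)\le(\kappa-\epsilon)\Psi^\star+\epsilon_0$. This holds on a family with constantly many actions, $t_{\rm mix}=1$ and $M\le\kappa$, in which exact worst-case kernels are computable in polynomial time.*

Convexity is the main difficulty in both proofs. Mixtures of the intended kernels could be more harmful than the kernels themselves, which would destroy the gap. Lemma A.2 removes this advantage of mixtures without increasing $M$.

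### 4.2. Without an Oracle

For state weights $w\ge0$, let $L_w(\pi,p)=\langle w,c^{\pi,p}\rangle$. This function is bilinear in $(\pi,p)$.

**Algorithm 2 (Reweighted saddle points).** Set $w=d^{\pi_0,p_0}$ for any $\pi_0\in\Pi$ and $p_0\in\mathcal P$. Repeat:

1. Find a saddle point $(\hat\pi,\hat p)$ of $\min_{\pi\in\Pi}\max_{p\in\mathcal P}L_w(\pi,p)$.
2. Find a policy $\sigma$ minimizing $J(\cdot,\hat p)$.
3. If $w\le(1+\epsilon)d^{\sigma,\hat p}$, return $(\hat\pi,\hat p)$. Otherwise divide each violating coordinate of $w$ by $1+\epsilon$.

**Theorem 4.3.** *Let $\mathcal P$ be convex and $\epsilon\in(0,1]$. Algorithm 2 stops within $1+S\log M/\log(1+\epsilon)$ rounds, and*

$$
\Psi(\hat\pi)\le(1+\epsilon)M\min_{\pi\in\Pi} J(\pi,\hat p)\le(1+\epsilon)M\,\Psi^\star .
$$

*With $\Pi$ replaced by $\{\pi\}$, it returns $\hat p$ with $\Psi(\pi)\le(1+\epsilon)M J(\pi,\hat p)$. For polytopes, its running time is polynomial in the input length, $1/\epsilon$ and $\log M$.*

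Here $M$ cannot be replaced by $M_\pi$, or by any smaller constant.

**Theorem 4.4.** *Fix a rational $\kappa>1$ and $\epsilon\in(0,\kappa-1)$. Consider instances with $t_{\rm mix}=1$, $M\le\kappa$ and $M_\pi\le1+\epsilon$. Unless P = NP, neither of the following can be found in deterministic polynomial time:*

1. *for a given $\pi$, a kernel $p\in\mathcal P$ with $\Psi(\pi)\le(\kappa-\epsilon)J(\pi,p)$;*
2. *a policy with $\Psi(\pi)\le(\kappa-\epsilon)\Psi^\star$.*

Finally, let $\Psi_{\rm H}=\max_{p\in\mathcal P}\min_{\pi\in\Pi}J(\pi,p)$. For weakly communicating models, this is the optimal robust cost over history-dependent policies (Wang & Si, 2026).

**Corollary 4.5.** *Let $\kappa>1$. The supremum of $\Psi^\star/\Psi_{\rm H}$ over RAMDPs with convex $\mathcal P$, $M\le\kappa$ and $\Psi_{\rm H}>0$ equals $\kappa$.*

## 5. Conclusion

For ergodic RAMDPs with nonnegative costs and convex ambiguity, three ratios are now exact. RP2G attains $R(M_\pi)$, the best method with polynomially many oracle calls attains $M_\pi$, and the best polynomial-time method for polytopes attains $M$ unless P = NP. The number of actions in Section 4 grows as the target ratio approaches the threshold. The exact thresholds for a fixed number of actions, and for special sets such as ellipsoids, are not determined here.

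## A. Auxiliary Lemmas

In all constructions, $\kappa>1$ is fixed and $\mu=\kappa-1$.

### A.1. Networks and Their Realization

A *network* has a finite node set $\mathcal N$, a finite action set, and a compact convex parameter set $\Lambda$. Its data are *sources* $b_s\ge0$, *gains* $G_{sas'}\ge0$ and *tolls* $\tau_{sa}\in[0,1]$, all affine in $\lambda\in\Lambda$. Unspecified data are zero. Data specified without an action apply to every action.

Given $\pi$ and $\lambda$, the *masses* $m$ and the total toll $W$ are defined by

$$
m_{s'}=b_{s'}+\sum_{s,a}m_s\pi_{sa}G_{sas'},\qquad W(\pi,\lambda)=\sum_{s,a}m_s\pi_{sa}\tau_{sa}. \tag{2}
$$

We require two conditions.

- **(N1)** There are weights $\omega_s>0$ and $\vartheta<1$ with $\sum_{s'}G_{sas'}\omega_{s'}\le\vartheta\omega_s$ for all $s,a,\lambda$.
- **(N2)** All masses lie in $[1,\kappa]$, for all $\pi$ and $\lambda$.

Under (N1), the Neumann series shows that (2) has a unique solution and that it is nonnegative.

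Acyclic networks satisfy (N1) with $\vartheta=1/16$. Indeed, let $C\ge1$ bound every $\sum_{s'}G_{sas'}$, let $h(s)$ be the length of the longest path ending at $s$, and take $\omega_s=(16C)^{-h(s)}$.

**Lemma A.1.** *Assume (N1) and (N2), scale the weights so that $\max_s\omega_s=1$, and let*

$$
0<\theta\le\min\Big\{\frac{1-\vartheta}{3},\ \frac1{32},\ \frac{\mu}{2\kappa}\Big\}.
$$

*There is an ergodic RAMDP with $|\mathcal N|+2$ states and $\mathcal P=\{p^\lambda:\lambda\in\Lambda\}$, with $p^\lambda$ affine in $\lambda$, such that $M\le\kappa$ and*

$$
J(\pi,p^\lambda)=\gamma\,W(\pi,\lambda),\qquad \gamma=\frac{\theta^2\omega_{\min}}{\kappa|\mathcal N|}.
$$

*If $\vartheta\le1/16$, then $t_{\rm mix}=1$. If the masses do not depend on $\pi$, then $M_\pi\le1/(1-2\theta)$.*

*Proof.* Add two states $o,o'$ and put $\eta=\theta/(\kappa|\mathcal N|)$. The transitions are as follows.

- Every state moves to $s'\in\mathcal N$ with probability $\eta\omega_{s'}b_{s'}$. These probabilities total at most $\theta$, since $b\le m\le\kappa$.
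- Under action $a$, a node $s\in\mathcal N$ moves to $s'\in\mathcal N$ with additional probability $G_{sas'}\omega_{s'}/\omega_s$.
- Under action $a$, a node $s\in\mathcal N$ moves to $o'$ with probability $\theta\tau_{sa}\omega_{\min}/\omega_s$. These transitions cost one, and all others cost zero.
- The states $o$ and $o'$ move to $o'$ with probability $\theta$.
- All remaining probability goes to $o$.

Every row puts at least $1-\vartheta-2\theta>0$ on $o$. So the chain has a single recurrent class, which is aperiodic. Its balance equations on $\mathcal N$ say that $d_s/(\eta\omega_s)$ solves (2). Hence $d_s=\eta\omega_sm_s$ and $d(\mathcal N)\le\theta$. It follows that $d_{o'}\in[\theta(1-\theta),\theta]$ and $d_o\in[1-2\theta,1]$.

All stationary probabilities are positive, so the chain is irreducible. They vary by a factor of at most $\kappa$ on $\mathcal N$, and at most $1/(1-2\theta)\le\kappa$ on $\{o,o'\}$. This proves both mismatch claims. The average cost is $\eta\theta\omega_{\min}W=\gamma W$.

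If $\vartheta\le1/16$, every row and $d$ put at least $7/8$ on $o$. Their $\ell_1$ distance is then at most $1/4$. ∎

### A.2. Selectors

A *selector* is a subnetwork specified by a finite set $I$, a parameter $\lambda\in\Delta^I$, a depth $r\ge1$ and *loads* $\ell_{ja}\in[0,1]$. It has the following parts.

- For each $j\in I$ there is an *input* node $(j,0)$. Its source and incoming arcs are specified in each application.
- For $1\le t\le r$, the node $(j,t)$ has source $1-\lambda_j$ and an arc of gain $\lambda_j$ from $(j,t-1)$.
- The *output* $Y$ has an arc of gain $\lambda_j$ from each $(j,r)$. Its tolls are $\tau_{Ya}=\sum_j\lambda_j\ell_{ja}$.
- There is a second copy of these nodes and arcs. Its inputs have source $\kappa$ and no incoming arcs, and its output $Y'$ has the constant toll $1/r$.

Write the mass of input $j$ as $1+\mu u_j$. By induction on $t$,

$$
m_{(j,t)}=1+\mu\lambda_j^tu_j,\qquad m_Y=1+\mu\sum_j\lambda_j^{r+1}u_j. \tag{3}
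$$

The same formulas hold in the copy, with $u_j=1$. Put $y_j=\sum_a\pi_{Ya}\ell_{ja}\in[0,1]$.

**Lemma A.2.** *If all $u_j\in[0,1]$, then all masses of the selector lie in $[1,\kappa]$, and its total toll is at most*

$$
\frac\kappa r+\sum_j\lambda_j(1+\mu u_j)\,y_j .
$$

*Equality holds when $\lambda$ is a unit vector.*

*Proof.* The mass bounds and the equality case follow from (3). Let $E=\sum_j\lambda_j^{r+1}(1-\lambda_j)$. The toll collected at $Y$ is

$$
\sum_j\lambda_jy_j+\mu\sum_j\lambda_j^{r+1}u_j\Big(\lambda_jy_j+\sum_{i\ne j}\lambda_iy_i\Big)\le\sum_j\lambda_j(1+\mu u_j)y_j+\mu E.
$$

Since $1-z^r\ge rz^r(1-z)$ on $[0,1]$, the toll collected at $Y'$ is

$$
\frac1r\Big(1+\mu\sum_j\lambda_j^{r+1}\Big)=\frac\kappa r-\frac\mu r\sum_j\lambda_j(1-\lambda_j^r)\le\frac\kappa r-\mu E.
$$

Adding the two bounds gives the claim. ∎

### A.3. Blocks

Let the actions be $[k]$. A *block* consists of a node $X$ with source one and a selector indexed by the subsets $Z\subseteq[k]$. The loads are $\ell_{Za}=\mathbf 1\{a\in Z\}$. Input $Z$ has source one, and action $a$ at $X$ feeds it with gain $\mu\mathbf 1\{a\notin Z\}$.

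Take $n$ disjoint blocks with parameters $\lambda_1,\dots,\lambda_n$. Let $x_i,y_i\in\Delta^k$ be the action distributions at the nodes $X$ and $Y$ of block $i$. Input $Z$ of that block has $u_Z=1-x_i(Z)$. Define

$$
F_i(Z)=\big(\kappa-\mu x_i(Z)\big)\,y_i(Z).
$$

The network is acyclic, and (N2) holds by Lemma A.2. So Lemma A.1 gives an RAMDP with $S=\Theta(n)$, $t_{\rm mix}=1$, $M\le\kappa$ and

$$
J(\pi,p^\lambda)\le\gamma_0\Big(\frac\kappa r+\frac1n\sum_{i}\sum_Z\lambda_{iZ}F_i(Z)\Big). \tag{4}
$$

Equality holds when every $\lambda_i$ is a unit vector. The constant $\gamma_0>0$ and the constants in $\Theta(n)$ depend only on $\kappa,k,r$. All these properties persist when $\lambda$ is restricted to a smaller polytope.

For $w\in[k]^n$, let $\pi^w$ play $w_i$ at both decision nodes of block $i$. Under this policy, $F_i(Z)=\mathbf 1\{w_i\in Z\}$.

### A.4. Label Cover

An instance is a simple bipartite graph $(U,V,E)$ with a map $\mathrm{pr}_{iv}:[k]\to[k']$ on each edge. A labeling satisfies the edge $(i,v)$ if $\mathrm{pr}_{iv}$ sends the label of $i$ to the label of $v$. The value $\mathrm{val}$ is the largest fraction of edges that one labeling satisfies.

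**Theorem A.3** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\delta>0$ there are constants $k,k',D$ and $B\ge1/\delta$, and a polynomial-time reduction from SAT to Label Cover with all degrees in $U$ equal to $D$ and all degrees in $V$ equal to $B$. Satisfiable formulas give $\mathrm{val}=1$, and unsatisfiable formulas give $\mathrm{val}\le\delta$.*

## B. Omitted Proofs in Section 3

*Proof of Lemma 3.1.* Fix $p$ and drop it from the notation. Let $v=v^\pi$. Terms that do not depend on the action cancel, so

$$
\langle g^\zeta,\pi'-\pi\rangle=\langle d^\pi,c^{\pi'}\rangle-J(\pi)+\zeta\langle d^\pi,(P^{\pi'}-P^\pi)v\rangle .
$$

Because costs are nonnegative, $\langle d^\pi,c^{\pi'}\rangle\le M_\pi J(\pi')$.

Let the policy $\sigma$ maximize $p_{sa}^\top v$ in every state. The vector $(P^\sigma-P^\pi)v$ is nonnegative and dominates $(P^{\pi'}-P^\pi)v$. Using the stationarity of $d^\sigma$ and then (1),

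$$
\begin{aligned}
\langle d^\pi,(P^{\pi'}-P^\pi)v\rangle&\le M_\pi\langle d^\sigma,(P^\sigma-P^\pi)v\rangle
=M_\pi\langle d^\sigma,v-P^\pi v\rangle\\
&=M_\pi\big(\langle d^\sigma,c^\pi\rangle-J(\pi)\big)\le M_\pi(M_\pi-1)J(\pi).
\end{aligned}
$$

Substituting both bounds proves the lemma. ∎

*Proof of Theorem 3.2.* Let $\pi^\star$ be optimal and write $g_t=g^\zeta(\pi_t,p_t)$. Then $\|g_t\|^2\le L^2:=A(1+6\zeta t_{\rm mix})^2$. Since projection is nonexpansive,

$$
\|\pi_{t+1}-\pi^\star\|^2\le\|\pi_t-\pi^\star\|^2-2\alpha_t\langle g_t,\pi_t-\pi^\star\rangle+\alpha_t^2L^2 .
$$

Sum over $t$ and use $\|\pi_0-\pi^\star\|^2\le2S$. Lemma 3.1 and $J(\pi^\star,p_t)\le\Psi^\star$ then give

$$
\frac{C_\zeta}{T}\sum_tJ(\pi_t,p_t)\le M_\pi\Psi^\star+\frac{2S+L^2}{2\sqrt T}.
$$

The first claim follows from $\Psi(\hat\pi)\le\min_tJ(\pi_t,p_t)+\delta$.

If $\pi$ is critical, some worst-case kernel $p$ has $\langle g^1(\pi,p),\pi-\pi^\star\rangle\le0$. Lemma 3.1 gives $C_1\Psi(\pi)\le M_\pi\Psi^\star$, and $C_1=1+M_\pi-M_\pi^2$. ∎

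*Proof of Theorem 3.3.* Since $R(\varphi)=\infty$, we may assume $\kappa\le\varphi$, which means $\mu\kappa\le1$. Note that $1/R(\kappa)=1/\kappa-\mu$. Choose $\beta$ and then $r$ so that

$$
\frac1\kappa-\mu<\beta<\frac1{R'},\qquad 1+\frac{2\kappa}r>R'\Big(\beta+\frac{2\kappa}r\Big). \tag{5}
$$

**The network.** The actions are $\{0,1\}$. Take two selectors with $I=\{1,2\}$, a common parameter $\lambda\in\Lambda=\Delta^2$, and outputs $Y_1,Y_2$. Their four inputs have source one. For $\{i,j\}=\{1,2\}$:

- Action 0 at $Y_i$ feeds input $i$ of selector $i$, with gain $\mu/\kappa$.
- Action 1 at $Y_i$ feeds input $i$ of selector $j$, with gain $\mu\lambda_i$.
- The nonzero loads of selector $i$ are $\ell_{i1}=\beta$ and $\ell_{j0}=1$.

Only the probabilities $x_i=\pi_{Y_i,1}$ affect the model, so we write $x=(x_1,x_2)$ for the policy.

**Condition (N1).** Give all outputs weight one, and all nodes $(\cdot,t)$ weight $1+1/(2t+2)$. Under each action, a node has at most one outgoing arc. Inside a selector, gains are at most one and weights strictly decrease. An arc leaving $Y_i$ has gain at most $\mu\le\varphi-1<2/3$ and enters a node of weight $3/2$. Thus (N1) holds.

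**Condition (N2).** Let $m_i$ be the mass of $Y_i$ and put $z_i=\lambda_ix_im_i\ge0$. The inputs of selector $i$ have $u_i=(1-x_i)m_i/\kappa$ and $u_j=z_j$. By (3),

$$
m_i\le1+\frac\mu\kappa\lambda_i(1-x_i)m_i+\mu\lambda_jz_j. \tag{6}
$$

This implies $x_im_i\le1+\mu z_j$, and so $z_i\le\lambda_i(1+\mu z_j)$. Substituting the same bound for $z_j$ gives

$$
z_i(1-\mu^2\lambda_1\lambda_2)\le\lambda_i+\mu\lambda_1\lambda_2\le1-\mu^2\lambda_1\lambda_2 .
$$

The last step uses $(\mu+\mu^2)\lambda_1\lambda_2=\mu\kappa\lambda_1\lambda_2\le\lambda_j$. Hence $z_1,z_2\le1$.

Now (6) gives $m_i(\kappa-\mu\lambda_i)/\kappa\le1+\mu\lambda_j=\kappa-\mu\lambda_i$, so $m_i\le\kappa$. All inputs therefore have $u\in[0,1]$, and Lemma A.2 yields (N2). Lemma A.1 produces an RAMDP on a segment with $M\le\kappa$ and $J=\gamma W$. The constant tolls ensure $\Psi^\star>0$.

**The local minimum.** At $x=(0,0)$, Lemma A.2 bounds the toll of selector $i$ by $\kappa/r+\lambda_j$, with equality at the endpoints of the segment. At $x=(1,1)$, the bound is $\kappa/r+\beta\lambda_i$. Thus

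$$
\Psi(0,0)=\gamma(1+2\kappa/r),\qquad \Psi(1,1)\le\gamma(\beta+2\kappa/r),
$$

and (5) gives $\Psi(0)>R'\Psi^\star$.

At the endpoint $\lambda_i=1$, equation (3) gives $m_i=\kappa/(1+\mu x_i)$ and $m_j=1+\mu x_im_i$. There,

$$
\begin{aligned}
W&=\frac{2\kappa}r+\beta x_im_i+(1+\mu x_im_i)(1-x_j)\\
&=\frac{2\kappa}r+1+\kappa(\beta+\mu)x_i-x_j+O(\|x\|^2).
\end{aligned}
$$

By (5), $\kappa(\beta+\mu)>1$. Averaging over the two endpoints gives constants $c_1,\rho>0$ such that

$$
\Psi(x)\ge\Psi(0)+2c_1\|x\|\qquad\text{for }x\in[0,1]^2,\ \|x\|\le\rho. \tag{7}
$$

This proves part 1.

**The iterates.** In these coordinates, an RP2G step is $x^+=\mathrm{Proj}_{[0,1]^2}\big(x-\frac\alpha2\nabla_xJ(x,p)\big)$. The function $J$ is rational with no pole on the compact set $[0,1]^2\times\Lambda$. So its gradient and Hessian in $x$ have norms bounded by some $C$. Shrink $\rho$ until $C\rho\le c_1$.

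If $J(x,p)\ge\Psi(x)-\delta$, then

$$
\Psi(0)\ge J(0,p)\ge\Psi(x)-\delta-\langle\nabla_xJ(x,p),x\rangle-C\|x\|^2 .
$$

For $\|x\|\le\rho$, combining this with (7) gives $\langle\nabla_xJ(x,p),x\rangle\ge c_1\|x\|-\delta$. Therefore

$$
\|x^+\|^2\le\|x\|^2-\alpha(c_1\|x\|-\delta)+\alpha^2C^2/4 .
$$

Take $\delta\le c_1\rho/4$ and $\alpha\le\min\{c_1\rho/C^2,\ \rho/C\}$. If $\rho/2\le\|x\|\le\rho$, then $\|x^+\|\le\|x\|$. If $\|x\|\le\rho/2$, the step has length at most $\rho/2$. So the iterates never leave the set $\|x\|\le\rho$, and (7) proves part 2. ∎

## C. Omitted Proofs in Section 4

*Proof of Theorem 4.1.* Use $n$ blocks with $r=k^2$. Let $\Lambda_0$ be the set of parameters supported on singletons, and write $\lambda_{ia}$ for $\lambda_{i\{a\}}$. For $w\in[k]^n$, put

$$
\Lambda_w=\Big\{\lambda\in\Lambda_0:\ \frac1n\sum_i\lambda_{iw_i}\le\frac1k+\frac1{k^2}\Big\}.
$$

Let $\mathcal P_0$ and $\mathcal P_w$ be the corresponding ambiguity sets, and let $\Psi_w$ be the robust objective for $\mathcal P_w$. Applying (4) to $\pi^w$ gives

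$$
\Psi_w^\star\le\gamma_0\Big(\frac1k+\frac{\kappa+1}{k^2}\Big). \tag{8}
$$

Next, fix any policy and let $F_i^*=\max_aF_i(\{a\})$. A convex function of $x_i$ is largest at a unit vector, so

$$
1=\sum_ay_{ia}\le F_i^*\sum_a\frac1{\kappa-\mu x_{ia}}\le F_i^*\Big(1+\frac{k-1}\kappa\Big)=F_i^*\,\frac{k+\mu}\kappa .
$$

Let $\lambda(\pi)\in\Lambda_0$ select a maximizing singleton in every block. By the equality case of (4),

$$
J(\pi,p^{\lambda(\pi)})\ge\gamma_0\,\frac{\kappa}{k+\mu}. \tag{9}
$$

The ratio of the right sides of (9) and (8) tends to $\kappa$ as $k\to\infty$. Fix $k$ and $\epsilon_0>0$ so that the first exceeds $\kappa-\epsilon$ times the second by more than $\epsilon_0$. Fix $c_0>0$ with $c_0S\le n/k^4$ for all $n$.

Now fix the algorithm's random seed and run it on $\mathcal P_0$. It receives at most $e^{c_0S}$ kernels $p^\lambda$ and outputs some $\hat\pi$. Draw $w$ uniformly and independently. By Hoeffding's inequality, each fixed $\lambda\in\Lambda_0$ lies outside $\Lambda_w$ with probability at most $e^{-2n/k^4}\le e^{-2c_0S}$. So, with probability at least $1-2e^{-c_0S}$, the set $\mathcal P_w$ contains all the answers and also $p^{\lambda(\hat\pi)}$.

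If the first maximizer over $\mathcal P_0$ lies in $\mathcal P_w$, it is also the first maximizer over $\mathcal P_w$. On the event above, the run on $\mathcal P_w$ is therefore identical to the run on $\mathcal P_0$. By (8) and (9), its output has $\Psi_w(\hat\pi)>(\kappa-\epsilon)\Psi_w^\star+\epsilon_0$. Averaging over the seed yields one $w$ with the stated probability. ∎

*Proof of Theorem 4.2.* Take an instance from Theorem A.3, with $\delta$ to be chosen at the end. Let $N(v)$ be the set of neighbors of $v$.

**The ambiguity set.** Greedily color $V$ with $H=B(D-1)+1$ colors so that vertices of the same color have disjoint neighborhoods. Replace the instance by $H$ disjoint copies with cyclically shifted colors. This preserves $\mathrm{val}$. With $n=|U|$, every color class $V_h$ now has size $\rho n$, where $\rho=D/(BH)$.

Use one block for each $i\in U$, with $r=\lceil1/(\rho\delta)\rceil$. For $v\in V$, a map $f:[k']\to N(v)$ and $i\in N(v)$, put

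$$
Z_i(v,f)=\{a\in[k]:f(\mathrm{pr}_{iv}(a))=i\}.
$$

A *test* chooses a color $h$ and a map $f_v$ for every $v\in V_h$. It assigns the set $Z_i(v,f_v)$ to each block $i\in N(v)$, and the empty set to all other blocks. Let $\Lambda$ be the convex hull of the resulting parameters.

This set is a linear image of the polytope

$$
\Big\{(\chi,\xi)\ge0:\ \sum_h\chi_h=1,\quad \sum_f\xi_{vf}=\chi_h\ \text{ for all }h\text{ and }v\in V_h\Big\}.
$$

To see this, draw $h$ from $\chi$ and then each $f_v$ from $\xi_v/\chi_h$. There are only $B^{k'}$ maps per vertex, so the description has polynomial size.

The right side of (4) is affine in $\lambda$ and equals $J$ at every test. Hence

$$
\Psi(\pi)=\gamma_0\Big(\frac\kappa r+\max_h\frac1n\sum_{v\in V_h}\Gamma_v\Big),\qquad \Gamma_v=\max_f\sum_{i\in N(v)}F_i(Z_i(v,f)). \tag{10}
$$

Enumeration therefore finds $\Psi(\pi)$ and an exact worst-case kernel in polynomial time.

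**Completeness.** Suppose $w$ labels $U$ in a labeling that satisfies every edge. The labels of all neighbors of $v$ project to the same label. So, for every $f$, exactly one $i\in N(v)$ has $w_i\in Z_i(v,f)$. Under $\pi^w$ we get $\Gamma_v=1$, and hence $\Psi^\star\le\gamma_0\rho(1+\kappa\delta)$.

**Soundness.** Suppose $\mathrm{val}\le\delta$, and fix any policy. For $v\in V$ and $i\in N(v)$, let $\bar x_i,\bar y_i$ be the images of $x_i,y_i$ under $\mathrm{pr}_{iv}$. Define

$$
s_v=\max_b\frac1B\sum_{i\in N(v)}\bar x_i(b),\qquad K_v=\sum_b\max_{i\in N(v)}\bar y_i(b).
$$

Label each $i$ by sampling from $x_i$, and each $v$ by a label attaining $s_v$. The expected fraction of satisfied edges is the average of $s_v$, so that average is at most $\delta$. We claim that

$$
\Gamma_v\ge\kappa-\mu(\kappa s_v+1/B). \tag{11}
$$

First, $F_i(Z)\ge y_i(Z)$. Sending each label $b$ to a neighbor that maximizes $\bar y_i(b)$ therefore shows $\Gamma_v\ge K_v$. This proves (11) when $K_v\ge\kappa$.

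Otherwise, choose $f$ uniformly at random and write $Z_i=Z_i(v,f)$. Then $\mathbb E\sum_iy_i(Z_i)=1$. A given label is sent to $i$ with probability $1/B$, and two distinct labels are both sent to $i$ with probability $1/B^2$. Thus

$$
\mathbb E\sum_ix_i(Z_i)y_i(Z_i)\le\frac1B\sum_i\langle\bar x_i,\bar y_i\rangle+\frac1B\le K_vs_v+\frac1B\le\kappa s_v+\frac1B ,
$$

which gives (11).

In (10), bound the maximum over colors from below by the average. This yields $\Psi(\pi)\ge\gamma_0\rho\big(\kappa-\mu(\kappa+1)\delta\big)$ for every policy.

For small enough constants $\delta$ and $\epsilon_0$, this exceeds $(\kappa-\epsilon)\gamma_0\rho(1+\kappa\delta)+\epsilon_0$. Evaluating an approximate policy by (10) therefore decides SAT. ∎

*Proof of Theorem 4.3.* The saddle points exist by the minimax theorem. Let $\underline d_s=\min_{\pi,p}d_s^{\pi,p}$. Initially $\underline d\le w\le M\underline d$. A coordinate is divided only when its new value exceeds $d_s^{\sigma,\hat p}$, so $w\ge\underline d$ throughout. Each coordinate is therefore divided at most $\log M/\log(1+\epsilon)$ times, which bounds the number of rounds.

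Every stationary distribution is at most $M\underline d\le Mw$, so $J\le ML_w$. At termination,

$$
\Psi(\hat\pi)\le M\max_pL_w(\hat\pi,p)=M\min_\pi L_w(\pi,\hat p)\le ML_w(\sigma,\hat p)\le(1+\epsilon)MJ(\sigma,\hat p).
$$

Moreover, $J(\sigma,\hat p)=\min_\pi J(\pi,\hat p)\le\Psi^\star$. The argument is the same with $\Pi$ replaced by $\{\pi\}$.

For polytopes, a bilinear saddle point and an optimal policy of an ergodic MDP are both found by linear programming. Each $w_s$ is its initial value divided by a polynomially bounded power of $1+\epsilon$. All bit lengths therefore remain polynomial. ∎

*Proof of Theorem 4.4.* Take $q$ instances from Theorem A.3, with edge sets $E_j$ and values $\mathrm{val}_j$. Use one selector with $I=[q]$, action set $[q]$ and loads $\ell_{ja}=\mathbf 1\{a=j\}$. The parameter consists of $\lambda\in\Delta^q$ and, for every vertex of every instance, a distribution $\xi$ over its labels. All these distributions vary independently.

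The inputs have source zero. For each edge $(i,v)\in E_j$ and each label $b\in[k']$, add a node with source $1+\mu\xi_v(b)$. It feeds input $j$ with gain $\xi_i(\mathrm{pr}_{iv}^{-1}(b))/|E_j|$. Input $j$ then has mass $1+\mu u_j$, where $u_j$ is the expected fraction of $E_j$ satisfied by labels drawn independently from $\xi$. The maximum of $u_j$ is $\mathrm{val}_j$.

The network is acyclic and satisfies (N2), and its masses do not depend on the policy. For small $\theta$, Lemma A.1 gives $t_{\rm mix}=1$, $M\le\kappa$ and $M_\pi\le1+\epsilon$. With $y=\pi_Y$, Lemma A.2 gives

$$
\Psi(\pi)=\gamma\Big(\frac\kappa r+\max_j\,(1+\mu\,\mathrm{val}_j)\,y_j\Big). \tag{12}
$$

**Part 1.** Take $q=1$. If $\mathrm{val}=1$, the required kernel has $J\ge\gamma\kappa/(\kappa-\epsilon)$. If $\mathrm{val}\le\delta$, every kernel has $J\le\gamma(1+\mu\delta+\kappa/r)$. For small $\delta$ and large $r$, computing $J$ separates the two cases.

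**Part 2.** Take $r=q^2$ and $\delta=1/q$, and build the instance from $q$ formulas. Suppose exactly one of them, with index $j^*$, is satisfiable. Playing uniformly on the other indices shows that

$$
\Psi^\star\le\gamma\Big(\frac\kappa{q^2}+\frac{1+\mu/q}{q-1}\Big)=\frac\gamma q\big(1+O(1/q)\big).
$$

On the other hand, (12) gives $\Psi(\pi)\ge\gamma\kappa y_{j^*}$. For a large constant $q$, any policy with ratio at most $\kappa-\epsilon$ therefore has $y_{j^*}<1/q$.

It follows that deleting a formula with the largest $y_j$ never deletes the only satisfiable one. If none or at least two are satisfiable, any deletion is harmless. So the assumed algorithm shortens any list of $q$ formulas while preserving whether the list contains a satisfiable formula.

To decide SAT, start with the list containing only the given formula. Substitute both values of the next variable into every formula on the list, and prune until fewer than $q$ remain. Repeat until all variables are fixed. This takes at most $q$ calls per variable, so P = NP. ∎

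*Proof of Corollary 4.5.* Letting $\epsilon\to0$ in Theorem 4.3 gives $\Psi^\star\le M\Psi_{\rm H}$.

For the converse, take one block with $r=k^2$ and the set $\mathcal P_0$ from the proof of Theorem 4.1. By (9), $\Psi^\star\ge\gamma_0\kappa/(k+\mu)$. For each $\lambda$, some action has $\lambda_{1a}\le1/k$. Playing it at both decision nodes and applying (4) gives $\Psi_{\rm H}\le\gamma_0(1/k+\kappa/k^2)$. The constant toll ensures $\Psi_{\rm H}>0$, and the ratio of the two bounds tends to $\kappa$ as $k\to\infty$. ∎
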